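\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{strategy}{Strategy}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}^*}
\newcommand{\VV}{\mathcal{V}^*}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}

\title{Optimal Loss-Dependent Generalization Error Bounds\\ via Envelope Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns loss-dependent rates, that is, generalization error bounds that improve as the loss $\LL$ of the best hypothesis decreases. Classical localization restricts the loss class to a ball. We instead truncate the entire class at an ``envelope'' of small mean. For every real-valued class and every bounded quasi-convex cost, the Rademacher complexity of the truncated class bounds the error of a simple estimator: run empirical risk minimization on random half-samples, sort the predictions, and choose a rank by validation. A variant covers all metric costs. As a first consequence, the optimistic rate $\sqrt{\LL}\,\Rad_n+\Rad_n^2$ holds for every class with no logarithmic factor. The recently established optimal agnostic PAC bound is the binary case, and we attain it using only an empirical risk minimization oracle. Second, for Lipschitz costs we determine the minimax rate up to absolute constants for every fat-shattering profile, every sample size and every value of $\LL$. We also show that the logarithm in the known variance-dependent rate for VC classes cannot be removed by any estimator.
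\end{abstract}

\section{Introduction}

\subsection{Background}

\paragraph{Problem statement.} A feature-label pair $z=(x,y)$ is drawn from an unknown distribution $\P$. Predicting $a$ incurs a known cost $c(a;z)\ge0$, so a predictor $f$ has loss $\ell(f;z)=c(f(x);z)$. We are given a class $\Hy$ whose losses lie in $[0,B]$. Let $h^*$ minimize the risk $\P\ell(h;z)$ over $\Hy$, and put
\[
\LL:=\P\ell(h^*;z),\qquad \EE(f):=\P\ell(f;z)-\LL .
\]
We ask how small the generalization error $\EE(\hat f)$ can be made from i.i.d.\ data, as a function of the sample size, the class and $\LL$. The estimator $\hat f$ need not belong to $\Hy$. Xu and Zeevi \cite{XZ} set out to find the optimal form of such bounds, and of their analogues with the variance $\VV=\mathrm{Var}[\ell(h^*;z)]$ in place of $\LL$. They sharpened the local Rademacher complexity bounds for rich classes, and singled out a logarithmic gap that persists for VC classes.

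\paragraph{Main challenges.} Better analysis of empirical risk minimization (ERM) cannot settle the question. Already in binary classification, estimators that select a member of $\Hy$ lose a logarithmic factor on some classes \cite{HLZ}. Majority votes remove this factor when $\LL=0$ \cite{Hanneke,Larsen}, but in the presence of noise their guarantees carry a constant larger than one in front of $\LL$ \cite{AHV}. The optimal binary rate was obtained only in 2026, by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. For real-valued classes, errors occur on many scales at once, and the general bound of Srebro, Sridharan and Tewari \cite{SST} for smooth costs contains a factor $\log^3n$.

\subsection{Contributions and organization of the paper}

(1) We introduce a form of localization in which every loss is truncated at an envelope of small mean. Section \ref{sec:principle} explains why this complexity controls an order statistic of subsampled ERM predictions.

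\smallskip\noindent(2) We give an estimator whose error is bounded by this complexity, in expectation and with high probability, for every class and every quasi-convex cost (Theorem \ref{thm:main}). It uses no knowledge of $\LL$, $B$ or the complexity of the class. Theorem \ref{thm:metric} extends the bound to costs given by a metric on an arbitrary space. Both are in Section \ref{sec:main}.

\smallskip\noindent(3) Section \ref{sec:examples} derives the optimistic rate without logarithms (Corollary \ref{cor:opt}) and the exact minimax rate for every fat-shattering profile (Theorem \ref{thm:fat}). It also resolves the logarithmic gap for VC classes: the logarithm is removable in the loss-dependent rate and necessary in the variance-dependent rate (Proposition \ref{prop:var}).

\section{The ``envelope localization'' procedure}\label{sec:principle}

Throughout, $\upsilon_i$ are independent uniform signs, $C$ is an absolute constant that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. We assume that the minimizers we use exist and that all quantities are measurable. ERM breaks ties by a fixed rule that ignores the order of the sample.

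\subsection{The current blueprint}

Existing analyses \cite{BBM,XZ} bound the empirical process over all losses with second moment $O(B\LL)$. Each such loss is small on average, but different hypotheses may incur their losses in different places. For a VC class of dimension $d$, this freedom is the source of the logarithm in the rate $\sqrt{\LL d\log(1/\LL)/n}$. The logarithm disappears if a single function of small mean dominates all the localized losses. That is an additional assumption on the problem, quantified by capacity functions \cite{GK,FS}, and it usually fails.

\subsection{The ``envelope localization'' principle}

We use envelopes that need not dominate anything. Whatever exceeds the envelope is cut off.

\begin{definition}[\bf envelope surrogate function]\label{def:psi}
A concave non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ is an envelope surrogate at sample size $n$ if, for all $z_1,\dots,z_n$ and all $F_1,\dots,F_n\ge0$,
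\[
\E_\upsilon\sup_{h\in\Hy}\frac1n\sum_{i=1}^n\upsilon_i\min\{\ell(h;z_i),F_i\}\le\psi\Big(\frac1n\sum_{i=1}^nF_i\Big).
\]
Its fixed point is $r^*:=\inf\{r>0:\psi(r)\le r/100\}$.
\end{definition}

Two elementary facts make this quantity usable. Fix $z_1,\dots,z_m$, let $I$ be a uniformly random subset of $[m]$, and let $\hat h_I$ be the ERM on $(z_i)_{i\in I}$.

\begin{proposition}[\bf out-of-bag inequality]\label{prop:oob}
For any $F_1,\dots,F_m\ge0$, which may depend on the whole sample but not on $I$,
\[
\sum_i\E\big[\min\{\ell(\hat h_I;z_i),F_i\}\,\big|\,i\notin I\big]\le\sum_i\ell(h^*;z_i)+2\,\E_\upsilon\sup_{h\in\Hy}\sum_i\upsilon_i\min\{\ell(h;z_i),F_i\}.
\]
\end{proposition}

\begin{proof}
Let $g_i=\min\{\ell(\hat h_I;z_i),F_i\}$, and set $\upsilon_i=1$ for $i\notin I$ and $\upsilon_i=-1$ for $i\in I$. Then $\sum_{i\notin I}g_i=\sum_{i\in I}g_i+\sum_i\upsilon_ig_i$. By the ERM property, $\sum_{i\in I}g_i\le\sum_{i\in I}\ell(h^*;z_i)$. Take expectations and multiply by two.
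\end{proof}

\begin{proposition}[\bf one envelope for a monotone family]\label{prop:env}
Let $0\le u_1\le\dots\le u_M$ be bounded functions on a finite measure space, and let $\rho>0$. There is $F\ge0$ with $\int F\le\rho$ and $\int\min\{u_k,F\}=\min\{\int u_k,\rho\}$ for every $k$.
\end{proposition}

\begin{proof}
If $\int u_M\le\rho$, take $F=u_M$. Otherwise put $u_0=0$, find $k$ with $\int u_k\le\rho<\int u_{k+1}$, and let $F$ be the convex combination of $u_k$ and $u_{k+1}$ that has integral $\rho$.
\end{proof}

To see how they combine, take $m=n$. Let $q_i(\theta)$ be the $\theta$-quantile of $\hat h_I(x_i)$ given $i\notin I$, and let
\[
\rho=\min_\theta\sum_ic(q_i(\theta);z_i)
\]
be the leave-one-out loss of the best quantile. If the cost is quasi-convex, $\theta\mapsto c(q_i(\theta);z_i)$ consists of a decreasing branch followed by an increasing branch. Applying Proposition \ref{prop:env} to each branch gives an envelope of total mass at most $2\rho$, under which \emph{every} quantile still has total loss at least $\rho$. The average of these truncated losses over $\theta$ is the left side of Proposition \ref{prop:oob}. Therefore
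\begin{equation}\label{eq:key}
\frac\rho n\le\frac1n\sum_i\ell(h^*;z_i)+2\psi\Big(\frac{2\rho}n\Big).
\end{equation}
The loss of $h^*$ appears in \eqref{eq:key} with coefficient exactly one. The argument uses no covering numbers and no decomposition into scales, which is why no logarithm arises.

\subsection{Relation to existing approaches}

\paragraph{Voting.} Bagging is due to Breiman \cite{Breiman}. Simon \cite{Simon} and Hanneke \cite{Hanneke} control one classifier on the region where others err, and this idea underlies the analyses of bagging \cite{Larsen} and of the majority of three \cite{AHLZ} in the realizable binary case. Such an error region is the closest ancestor of our envelope. The new step here is Proposition \ref{prop:env} combined with a free choice of quantile, which yields the coefficient one and covers real-valued predictions.

\paragraph{Leave-one-out analysis.} Proposition \ref{prop:oob} is ordinary symmetrization, with the subsample supplying the signs. Rademacher complexity was related to leave-one-out error in binary classification in \cite{DKY}. To pass to high probability we use the suffix averaging and the two martingales of \cite{ACSZ}; see also \cite{MQZ} for the agnostic binary case. Our validation lemma is an offset inequality in the sense of \cite{LRS}.

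\section{Loss-dependent rates for general classes}\label{sec:main}

\subsection{Preliminaries}

\begin{assumption}[\bf quasi-convex cost]\label{asm:qc}
Predictions are real numbers, and $c(b;z)\le\max\{c(a;z),c(a';z)\}$ whenever $a\le b\le a'$.
\end{assumption}

This covers all convex costs, all monotone margin costs (including the ramp and zero-one costs), bounded robust costs such as Tukey's, and every example-dependent cost for two actions. Replacing $c(a;z)$ by $(c(a;z)-\inf_\Hy\ell(h;z))_+$ preserves the assumption, and changes neither the estimators below nor their generalization errors. So $\LL$ may be taken to be the ``effective loss'' of \cite{XZ}.

\subsection{Optimal rates via rank selection}

By \emph{rank selection} from predictors $g_1,\dots,g_N$ on a sample $S'$, we mean the following. Let $f_j(x)$ be the $j$-th smallest of $g_1(x),\dots,g_N(x)$, and return the $f_j$ with least empirical loss on $S'$.

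\begin{strategy}[\bf bagging with a validated rank]\label{str:one}
Given samples $S$ and $S'$, draw $N=\lceil n\log(2n)\rceil$ independent uniformly random subsets of $S$ and run ERM on each. Apply rank selection to the resulting hypotheses on $S'$.
\end{strategy}

\begin{strategy}[\bf the high-confidence version]\label{str:two}
Given $z_1,\dots,z_{3n}$, do the following for each $m=n+1,\dots,2n$ with fresh randomness. Place each of $z_1,\dots,z_{m-1}$ independently in $S$, $S'$ or $S''$ with probabilities $\frac12,\frac14,\frac14$, and let $g_m$ be the output of Strategy \ref{str:one} on $(S,S')$. Finally, apply rank selection to $g_{n+1},\dots,g_{2n}$ on $z_{2n+1},\dots,z_{3n}$.
\end{strategy}

\begin{theorem}[\bf loss-dependent rate for quasi-convex costs]\label{thm:main}
Let Assumption \ref{asm:qc} hold, let $\psi$ be an envelope surrogate with fixed point $r^*$, and write
\[
\varepsilon_n(t):=\psi(\LL)+r^*+\sqrt{\frac{B\LL t}n}+\frac{Bt}n .
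\]
(a) Strategy \ref{str:one}, run on two independent samples of size $n$, satisfies $\E\,\EE(\hat f)\le C\varepsilon_n(1)$.

\noindent(b) For every $\delta\in(0,1)$, Strategy \ref{str:two} satisfies $\EE(\hat f)\le C\varepsilon_n(\log\frac7\delta)$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Remarks.} 1) Neither strategy depends on $\psi$, $\LL$, $B$ or $\delta$. They access $\Hy$ through $O(n\log n)$ and $O(n^2\log n)$ calls to ERM, respectively, and return a deterministic function.

\noindent 2) In binary classification, Strategy \ref{str:one} is bagging with the voting threshold chosen on held-out data.

\paragraph{Comparison with existing results.} A truncated loss has empirical second moment at most $\frac Bn\sum_iF_i$, and truncation does not increase covering numbers. So whenever the surrogate in \cite[Theorem 1]{XZ} is computed from Dudley's integral and a uniform entropy bound, the same integral bounds the left side of Definition \ref{def:psi}. Section \ref{sec:examples} shows that the envelope surrogate can be much smaller.

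\subsection{Costs on general spaces}

Now let predictions and labels lie in an arbitrary set, and let $c(a;z)=\Delta(a,y)$. We assume that $\Delta$ is symmetric, vanishes on the diagonal, and satisfies $\Delta(a,b)\le K(\Delta(a,e)+\Delta(e,b))$ for some $K\ge1$. Examples are the multiclass zero-one cost, Hamming and edit distances, and squared norms.

We replace the order statistics as follows. At a point $x$, list the predictions of ERM on all subsets of $S$, repeated equally often so that there are $N=4^n$ ``votes.'' Let $R(b)$ be the least radius of a closed ball around $b$ that contains more than half of the votes. Let $a_0$ be a vote minimizing $R$, and list the votes as $a_1,\dots,a_N$ in order of increasing distance from $a_0$. The randomized predictor $f_j$ draws $k$ uniformly from $[N]$, and predicts $a_k$ if $k\le j$ and $a_0$ otherwise. Its loss is averaged over $k$. Strategy \ref{str:one} selects $j$ on $S'$ as before, and Strategy \ref{str:two} now ends by returning the uniform mixture of the $g_m$.

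\begin{theorem}[\bf loss-dependent rate for metric costs]\label{thm:metric}
For these costs and estimators, both conclusions of Theorem \ref{thm:main} hold with $C$ replaced by $CK^4$.
\end{theorem}

\section{Illustrative examples and optimality}\label{sec:examples}

\subsection{Optimistic rates without logarithms}

Write $\Rad_n(\mathcal G)=\sup_{z_1,\dots,z_n}\E_\upsilon\sup_{g\in\mathcal G}\frac1n\sum_i\upsilon_ig(z_i)$ for the worst-case Rademacher complexity of a class $\mathcal G$.

\begin{corollary}[\bf optimistic rate]\label{cor:opt}
Let $\Rad_n=\Rad_n(\{\sqrt{\ell(h;\cdot)}:h\in\Hy\})$. Then $\psi(r)=6\sqrt r\,\Rad_n$ is an envelope surrogate. Hence, in the setting of Theorem \ref{thm:main}(b), with probability at least $1-\delta$,
\[
\EE(\hat f)\lesssim\sqrt{\LL}\,\Rad_n+\Rad_n^2+\sqrt{\frac{B\LL\log(7/\delta)}n}+\frac{B\log(7/\delta)}n .
\]
The same bound, multiplied by $K^4$, holds in the setting of Theorem \ref{thm:metric}.
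\end{corollary}

We omit the two confidence terms in the examples.

\begin{example}[\bf smooth costs]
If $c(\cdot\,;z)$ is non-negative on $\R$ with an $H$-Lipschitz derivative, then $\sqrt c$ is $\sqrt H$-Lipschitz. For quasi-convex costs of this kind and any class,
\[
\EE(\hat f)\lesssim\sqrt{H\LL}\,\Rad_n(\Hy)+H\,\Rad_n(\Hy)^2 .
\]
The bound for ERM in \cite{SST} has additional factors $\log^{3/2}n$ and $\log^3n$ in these two terms.
\end{example}

\begin{example}[\bf margin bounds]
Take $c(a;z)=\min\{1,(1-ya/\gamma)_+\}^2$. The classification error of $\hat f$ is then at most
\[
L_\gamma+C\big(\sqrt{L_\gamma}\,\Rad_n(\Hy)/\gamma+\Rad_n(\Hy)^2/\gamma^2\big),\qquad L_\gamma=\inf_\Hy\P\{yh(x)<\gamma\}.
\]
For convex combinations of a class of VC dimension $d$, the case $L_\gamma=0$ is the optimal weak-to-strong rate $d/(\gamma^2n)$ of \cite{LR}.
\end{example}

\begin{example}[\bf VC classes]\label{ex:vc}
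For a binary class of VC dimension $d$ with arbitrary example-dependent costs in $[0,B]$, we have $\Rad_n\lesssim\sqrt{Bd/n}$, so
\[
\EE(\hat f)\lesssim\sqrt{B\LL d/n}+Bd/n .
\]
For the zero-one cost this is the theorem of \cite{MQZ}, and it matches the lower bound of \cite{DL}. To our knowledge it had not been attained from an ERM oracle. Theorem \ref{thm:metric} gives the same rate in multiclass classification with $d$ the graph dimension. The multiclass bounds of \cite{LHJG} use smaller dimensions but contain logarithmic factors.
\end{example}

\subsection{The minimax rate for non-parametric classes}

Let $\Hy$ take values in $[0,1]$. Points $x_1,\dots,x_k$ are $\gamma$-shattered if there are levels $s_i$ such that, for every $I\subseteq[k]$, some $h\in\Hy$ has $h(x_i)\ge s_i+\gamma$ on $I$ and $h(x_i)\le s_i$ off $I$. The largest such $k$ is $\fat_\gamma(\Hy)$. A \emph{profile} is a non-increasing, left-continuous function $d:(0,1]\to\{0,1,\dots,\infty\}$. For $L\in[0,1]$, put $\phi(\gamma)=\min\{d(\gamma),n\}/n$ and
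\[
\Phi_n(L):=\int_0^L\sqrt{\phi(\gamma)}\,d\gamma+\sqrt{L\int_L^1\phi(\gamma)\,d\gamma}+\int_0^1\phi(\gamma)\,d\gamma .
\]

\begin{theorem}[\bf exact loss-dependent minimax rate]\label{thm:fat}
For the absolute cost with labels in $[0,1]$, every profile $d$, every $n\ge2$ and every $L\in[0,1]$,
\[
\sup_{\Hy:\ \fat_\gamma(\Hy)\le d(\gamma)\ \forall\gamma}\ \ \inf_{\hat f}\ \sup_{\P:\,\LL\le L}\ \E\,\EE(\hat f)\ \asymp\ \Phi_n(L),
\]
where the infimum is over all estimators based on $n$ samples. Strategy \ref{str:one} attains the upper bound for every $1$-Lipschitz quasi-convex cost.
\end{theorem}

\paragraph{Comparison with existing results.} The classical bounds in terms of $\fat_\gamma$ \cite{ABCH,BL} determine the sample complexity up to logarithmic factors and do not depend on $\LL$. Theorem \ref{thm:fat} has absolute constants and needs no regularity of the profile. For $d(\gamma)\asymp\gamma^{-p}$ it gives the following rates, with constants depending on $p$.
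\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
$p<1$ & $\sqrt{L/n}+1/n$\\
$p=1$ & $\sqrt{L\log(e/L)/n}+(\log n)/n$\\
$1<p<2$ & $L^{1-p/2}/\sqrt n+n^{-1/p}$\\
$p=2$ & $\log(e+L\sqrt n)/\sqrt n$\\
$p>2$ & $n^{-1/p}$
\end{tabular}
\end{center}
A uniform entropy bound $\epsilon^{-p}$ with $p<2$ implies $\fat_\gamma\lesssim\gamma^{-p}$. Under that bound the loss-dependent rate of \cite{XZ} is $L^{1/2-p/4}/\sqrt n+n^{-2/(2+p)}$, and both of its terms exceed ours by polynomial factors. The gain in the exponents comes from applying the complexity bound to subsamples; we do not claim that it separates our estimator from ERM.

\subsection{The logarithm in the variance-dependent rate is necessary}

For VC classes with $B=1$, the variance-dependent rate in \cite{XZ} is $\sqrt{d\VV\log(8/\VV)/n}\vee(d\log n)/n$. It is compared there with the lower bound $\sqrt{d\VV/n}$; see also \cite{AW,FS}. In contrast with Example \ref{ex:vc}, it is the upper bound that is tight.

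\begin{proposition}[\bf variance-dependent lower bound]\label{prop:var}
Let $d\ge1$, $M\ge4$ and $n\ge dM\log M$ be integers. There are a binary class of VC dimension $d$ and a cost with values in $[0,1]$ such that every binary-valued estimator, proper or not, satisfies $\E\,\EE(\hat f)\gtrsim\sqrt{d\log M/(nM)}$ for some $\P$ with $\VV\le1/M$.
\end{proposition}

\section{Concluding remarks}

Loss-dependent rates are controlled by the complexity of the loss class under a small envelope, and a validated order statistic of ERM predictions attains that complexity. Three questions remain. Theorem \ref{thm:fat} is exact over the classes with a given profile, and we do not determine the minimax rate of every individual class up to constants. We do not know whether Corollary \ref{cor:opt} holds for smooth costs that are not quasi-convex. Finally, Strategy \ref{str:one} may already satisfy the high-probability bound, which would make Strategy \ref{str:two} unnecessary.

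\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Notation and a validation lemma}

Take $t=1$ for part (a) and $t=\log(7/\delta)$ for part (b). Set
\[
r_0=\max\Big\{\LL,\ r^*,\ \frac{10^4Bt}n\Big\},\qquad\eta=\max\Big\{\frac{\psi(r_0)}{r_0},\ \sqrt{\frac{Bt}{nr_0}}\Big\},\qquad\Gamma=2\eta nr_0 .
\]
If $r_0>B$, both theorems are trivial, because $\EE(\hat f)\le B$ and $\LL\le B$. So assume $r_0\le B$. Since $\psi(r)/r$ is non-increasing,
\begin{equation}\label{eq:eta}
n^{-1/2}\le\eta\le\frac1{100},\qquad\frac{Bt}\eta\le\Gamma,\qquad\eta\LL\le\frac\Gamma n\le C\varepsilon_n(t).
\end{equation}
The last inequality is immediate if $r_0=\LL$, and follows from $\eta\le1/100$ otherwise. It therefore suffices to bound the risk by $(1+C\eta)\LL+C\Gamma/n$.

We also have $\psi(r)\le\eta(r+r_0)$ for all $r$. Padding with $F_i=0$ and splitting into two blocks of size $n$ gives, for every $m\le2n$,
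\begin{equation}\label{eq:lin}
\E_\upsilon\sup_{h\in\Hy}\sum_{i\le m}\upsilon_i\min\{\ell(h;z_i),F_i\}\le\eta\sum_{i\le m}F_i+\Gamma .
\end{equation}

Call a sequence $G(1),\dots,G(N)$ \emph{admissible} if $G=u+v$, where $u$ is non-decreasing, $v$ is non-increasing, and both take values in $[0,B]$. A quasi-convex sequence in $[0,B]$ is admissible: if $k_0$ is a minimizer, take
\begin{equation}\label{eq:split}
u(k)=G(k)\mathbf 1\{k\ge k_0\},\qquad v(k)=G(k)\mathbf 1\{k<k_0\}.
\end{equation}
Under Assumption \ref{asm:qc} this applies to the losses of the order statistics in rank selection.

\begin{lemma}[\bf validation without a union bound]\label{lem:val}
(i) If $G_1,\dots,G_m$ are admissible, then $Z=\max_j\sum_i(\upsilon_i-\eta)G_i(j)$ satisfies $\E e^{\eta Z/(2B)}\le2$.

\noindent(ii) Let $f_1,\dots,f_N$ be fixed predictors such that $j\mapsto\ell(f_j;z)$ is admissible for every $z$. If $\hat j$ minimizes the empirical loss on $n$ i.i.d.\ samples, then
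\[
\P\ell(f_{\hat j};z)\le(1+5\eta)\min_j\P\ell(f_j;z)+C\Gamma/n,
\]
both in expectation and with probability at least $1-4e^{-t}$.
\end{lemma}

\begin{proof}
(i) By Cauchy--Schwarz and reversal of the index, it suffices to show $\E e^{\eta Z/B}\le2$ when every $G_i$ is non-decreasing with values in $[0,B]$. Write $G_i(j)=B\Pr(\tau_i\le j)$, with $\tau_i\in[N]\cup\{\infty\}$ independent of the signs. Then $Z/B\le\E_\tau W$, where $W\ge0$ is the running maximum of the walk with steps $\upsilon_i-\eta$, taken in the order of the $\tau_i$. Since $\E e^{2\eta(\upsilon_i-\eta)}\le1$, the maximal inequality for non-negative supermartingales gives $\Pr(W\ge s\mid\tau)\le e^{-2\eta s}$. Hence $\E e^{\eta W}\le2$, and Jensen's inequality gives the claim.

(ii) Let $\P_n$ be the empirical distribution and let $Y=n\max_j[(1-\eta)\P-(1+\eta)\P_n]\ell(f_j;z)$. Introduce a ghost sample with loss sequences $G_i'$ and symmetrize. The exponential moments of $Y$ are at most those of
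\[
\max_j\sum_i\big[(\upsilon_i-\eta)G_i'(j)+(-\upsilon_i-\eta)G_i(j)\big].
\]
By (i) and Cauchy--Schwarz, $\E e^{\eta Y/(4B)}\le2$. The same holds for the variable $Y'$ obtained by exchanging $\P$ and $\P_n$. The definition of $\hat j$ gives
\[
\P\ell(f_{\hat j};z)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\min_j\P\ell(f_j;z)+\frac{2(Y_++Y'_+)}n,
\]
and both conclusions follow from \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part I: one rank has small leave-one-out loss.} Let $f_j^S$ denote the $j$-th order statistic that Strategy \ref{str:one} builds from $S$.

\begin{lemma}[\bf the best rank]\label{lem:rank}
Let $T=(z_i)$ be a random sample of at most $2n$ points, with any distribution, and let $\Sigma^*=\E\sum_i\ell(h^*;z_i)$. There is a non-random $j\in[N]$ such that
\[
\rho_j:=\E\sum_i\ell(f_j^{T\setminus i};z_i)\le(1+C\eta)\Sigma^*+C\Gamma .
\]
\end{lemma}

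\begin{proof}
Given $T$, let $q_i(\theta)$ be the quantile function of $\hat h_I(x_i)$ given $i\notin I$. It is constant on each of the $4^n$ equal subintervals of $(0,1]$. Using \eqref{eq:split}, write $c(q_i(\theta);z_i)=u_i(\theta)+v_i(\theta)$, where $u_i$ and $v_i$ have disjoint supports. Put $U(\theta)=\E\sum_iu_i(\theta)$ and $V(\theta)=\E\sum_iv_i(\theta)$. Both are monotone and at most $2nB$.

Given $T$, the prediction $f_j^{T\setminus i}(x_i)$ has the law of $q_i(\xi_j)$, where $\xi_j$ is the $j$-th smallest of $N$ independent uniform variables. So $\rho_j=\E[U(\xi_j)+V(\xi_j)]$. Let $\theta\in(\eta,1-\eta)$ and $j=\lceil N\theta\rceil$. By Hoeffding's inequality and \eqref{eq:eta}, each of the events $\xi_j>\theta+\eta$ and $\xi_j<\theta-\eta$ has probability at most $e^{-2N\eta^2}\le n^{-2}$. Hence
\[
\rho:=\min_j\rho_j-4B/n\le U(\theta+\eta)+V(\theta-\eta).
\]
We may assume $\rho>0$. The inequality remains true when each term on the right is truncated at $\rho$. Integrating over $\theta$ gives
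\begin{equation}\label{eq:int}
(1-2\eta)\rho\le\int_0^1\big[\min\{U(\theta),\rho\}+\min\{V(\theta),\rho\}\big]\,d\theta .
\end{equation}

Apply Proposition \ref{prop:env} on the space of pairs $(T,i)$, with integral $\E\sum_i$. Do so once for $u$, and once for $v$ with the order of $\theta$ reversed. Let $F_i$ be the sum of the two envelopes, so that $\E\sum_iF_i\le2\rho$. Since the supports are disjoint, $\min\{u_i+v_i,F_i\}=\min\{u_i,F_i\}+\min\{v_i,F_i\}$. The right side of \eqref{eq:int} is therefore at most
\[
\E\sum_i\int_0^1\min\{c(q_i(\theta);z_i),F_i\}\,d\theta\le\Sigma^*+2(2\eta\rho+\Gamma),
\]
by Proposition \ref{prop:oob} and \eqref{eq:lin}, applied conditionally on $T$. Thus $(1-6\eta)\rho\le\Sigma^*+2\Gamma$, and $4B/n\le\Gamma$ finishes the proof.
\end{proof}

\paragraph{Part II: proof of (a).} Apply Lemma \ref{lem:rank} to $n+1$ i.i.d.\ points. By exchangeability, some $j$ has $\E\,\P\ell(f_j^S;z)\le(1+C\eta)\LL+C\Gamma/n$. Now apply Lemma \ref{lem:val}(ii) on $S'$, conditionally on $S$ and the subsets.

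\paragraph{Part III: a leave-one-out bound for every sample.} Let $g^T$ be the predictor obtained by splitting $T$ at random as in Strategy \ref{str:two} and running Strategy \ref{str:one}. We claim that every fixed $T$ with at most $2n$ points satisfies
\begin{equation}\label{eq:loo}
\Lambda(T):=\sum_i\E\,\ell(g^{T\setminus i};z_i)\le(1+C\eta)\sum_i\ell(h^*;z_i)+C\Gamma .
\end{equation}
Split all of $T$ into $S,S',S''$. Let $G_i(j)=\ell(f_j^S;z_i)$, and let $\hat j$ be the selected rank. Given $i\in S''$, the output has the law of $g^{T\setminus i}$, so $\Lambda(T)=4\,\E\sum_{i\in S''}G_i(\hat j)$.

Condition on $S$ and its subsets. The signs $\upsilon_i=1$ on $S''$ and $\upsilon_i=-1$ on $S'$ are then independent and uniform. With $Z$ as in Lemma \ref{lem:val}(i), for every $j$,
\[
(1-\eta)\sum_{i\in S''}G_i(\hat j)\le(1+\eta)\sum_{i\in S'}G_i(\hat j)+Z\le(1+\eta)\sum_{i\in S'}G_i(j)+Z,
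\]
and $\E Z\le2B/\eta\le2\Gamma$. The placement of $i$ is independent of $S\setminus i$, so
\[
4\,\E\sum_{i\in S'}G_i(j)=2\,\E\sum_{i\in S}\ell(f_j^{S\setminus i};z_i).
\]
Lemma \ref{lem:rank} for the random sample $S$, for which $\Sigma^*=\frac12\sum_i\ell(h^*;z_i)$, now gives \eqref{eq:loo}.

\paragraph{Part IV: proof of (b).} Let $X_m\in[0,B]$ be adapted to a filtration, with conditional means $\bar X_m$. For $|\lambda|\le1/B$, the conditional mean of $e^{\lambda X_m}$ is at most $e^{(\lambda+\lambda^2B)\bar X_m}$. Taking $\lambda=\pm\eta/B$, each of the inequalities
\begin{equation}\label{eq:mart}
\sum X_m\le(1+\eta)\sum\bar X_m+\Gamma,\qquad(1-\eta)\sum\bar X_m\le\sum X_m+\Gamma
\end{equation}
fails with probability at most $e^{-t}$. We use this three times. Let $X_m=\ell(g_m;z_m)$ for $n<m\le2n$.

First, in forward time $\bar X_m=\P\ell(g_m;z)$. So $(1-\eta)\sum_m\P\ell(g_m;z)\le\sum_mX_m+\Gamma$.

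Second, reverse time. Before revealing $X_m$, condition on the multiset $T_m=\{z_1,\dots,z_m\}$ and on $(z_k,g_k)_{m<k\le2n}$. The law of each $g_k$ depends on $z_1,\dots,z_{k-1}$ only through their multiset, so $z_m$ is conditionally a uniform element of $T_m$. The conditional mean of $X_m$ is thus $\Lambda(T_m)/m$. By \eqref{eq:loo} and \eqref{eq:mart},
\[
\sum_mX_m\le(1+C\eta)\sum_m\frac1m\sum_{i\le m}\ell(h^*;z_i)+C\Gamma .
\]

Third, the double sum equals $\sum_i\alpha_i\ell(h^*;z_i)$, with non-random $\alpha_i\in[0,1]$ that sum to $n$. By \eqref{eq:mart} it is at most $(1+\eta)n\LL+\Gamma$.

Together, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:avg}
\frac1n\sum_m\P\ell(g_m;z)\le(1+C\eta)\LL+C\Gamma/n .
\end{equation}
At each $x$, the order statistics of the $g_m(x)$ are a permutation of these values. Their average risk is therefore also given by the left side of \eqref{eq:avg}, and one of them has risk at most this average. Lemma \ref{lem:val}(ii), applied to the last $n$ samples, completes the proof. The total failure probability is at most $7e^{-t}=\delta$. \qed

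\subsection{Proof of Theorem \ref{thm:metric}}

The loss of $f_j$ is $\frac1N\sum_{k\le j}\Delta(a_k,y)+(1-\frac jN)\Delta(a_0,y)$, which is admissible in $j$. Parts II--IV, stopped at \eqref{eq:avg}, use only admissibility and Lemma \ref{lem:rank}. So it suffices to prove that lemma with $CK^4$ in place of $C$. Write $\int$ for $\E\sum_i$, where all quantities are evaluated at $z_i$ with the votes from $T\setminus i$. Proposition \ref{prop:oob} and \eqref{eq:lin} give, for every $F\ge0$,
\begin{equation}\label{eq:oobm}
\frac1N\sum_{k=1}^N\int\min\{\Delta(a_k,y),F\}\le\Sigma^*+2\eta\int F+2\Gamma .
\end{equation}

\paragraph{Part I: the central vote.} At least half of the votes have $\Delta(a_k,y)\ge R(y)$. Taking $F=R(y)$ in \eqref{eq:oobm} gives $\int R(y)\le3(\Sigma^*+2\Gamma)$. Any vote $a$ with $\Delta(a,y)\le R(y)$ has $R(a)\le2KR(y)$, so $R(a_0)\le2KR(y)$. The majority balls around $a_0$ and $y$ share a vote, whence $\Delta(a_0,y)\le3K^2R(y)$. Thus
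\[
\rho_0:=\int\Delta(a_0,y)\le9K^2(\Sigma^*+2\Gamma).
\]

\paragraph{Part II: the rank.} Let $j$ be the largest index with $\int\Delta(a_j,a_0)\le2K\rho_0$; it exists because $\Delta(a_1,a_0)=0$. If $j=N$, put $Q=\Delta(a_N,a_0)$. Otherwise let $Q$ be the convex combination of $\Delta(a_j,a_0)$ and $\Delta(a_{j+1},a_0)$ with $\int Q=2K\rho_0$. Take $F=K(Q+\Delta(a_0,y))$, so that $\int F\le3K^2\rho_0$.

For $k\le j$ we have $\Delta(a_k,y)\le F$. For $k>j$, both $\Delta(a_k,y)$ and $F$ are at least $Q/K-\Delta(a_0,y)$, whose integral is $\rho_0$. The left side of \eqref{eq:oobm} is therefore at least $\rho_j$, and
\[
\rho_j\le\Sigma^*+6\eta K^2\rho_0+2\Gamma\le(1+CK^4\eta)\Sigma^*+CK^4\Gamma .
\]
This completes the proof. \qed

\section{Proofs for Section \ref{sec:examples}}

\subsection{Auxiliary lemmata}

\begin{lemma}[{\bf contraction, \cite[Theorem 7]{MZ}}]\label{lem:con}
If $\varphi_i$ is $\lambda_i$-Lipschitz for each $i$, then for every bounded $\mathcal G\subset\R^m$,
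$\E\sup_{g\in\mathcal G}\sum_i\upsilon_i\varphi_i(g_i)\le\E\sup_{g\in\mathcal G}\sum_i\upsilon_i\lambda_ig_i$.
\end{lemma}

\begin{lemma}[{\bf Dudley's bound combined with \cite[Theorem 1.2]{RV}}]\label{lem:rv}
For every bounded $\mathcal G\subset\R^m$, viewed as a class of functions on $[m]$,
$\E\sup_{g\in\mathcal G}\sum_i\upsilon_ig_i\le C\sqrt m\int_0^\infty\sqrt{\fat_\gamma(\mathcal G)}\,d\gamma$.
\end{lemma}

\subsection{Proof of Corollary \ref{cor:opt}}

We use the replication argument that shows equal-norm type 2 to be equivalent to type 2 (see \cite{James}). Let $r=\frac1n\sum_iF_i>0$ and $k_i=\lceil F_i/r\rceil$, so that $\sum_ik_i\le2n$. Khintchine's inequality gives
\[
\mu_i:=\E\Big|\sum_{l\le k_i}\upsilon_{il}\Big|\ge\sqrt{k_i/2}\ge\sqrt{F_i/(2r)} .
\]
The map $s\mapsto\min\{s^2,F_i\}$ is $2\sqrt{F_i}$-Lipschitz. Put $s_i(h)=\sqrt{\ell(h;z_i)}$. Lemma \ref{lem:con} and then Jensen's inequality give
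\[
\E\sup_h\sum_i\upsilon_i\min\{\ell(h;z_i),F_i\}\le2\sqrt{2r}\,\E\sup_h\sum_i\upsilon_i\mu_is_i(h)\le2\sqrt{2r}\,\E\sup_h\sum_{i,l}\upsilon_{il}s_i(h).
\]
The last sum has at most $2n$ terms, and adding terms can only increase the expected supremum. So the right side is at most $2\sqrt{2r}\cdot2n\Rad_n\le6n\sqrt r\,\Rad_n$. The fixed point is $r^*=(600\Rad_n)^2$. \qed

\subsection{Proof of Theorem \ref{thm:fat}}

Let $w_i=\sup\{\gamma:d(\gamma)\ge i\}$, with $\sup\emptyset=0$. We may assume $w_1>0$. Extend $\phi$ by zero beyond $1$, and put
\[
D=\int_0^1\phi=\frac1n\sum_{i\le n}w_i,\qquad J(s)=\int_0^s\sqrt\phi,\qquad A(s)=J(s)+\sqrt{s\int_s^1\phi}.
\]
Then $\Phi_n(L)=A(L)+D$, and $A(s)^2\le2sD$ by Cauchy--Schwarz.

\paragraph{Part I: the upper bound.} Pass to the effective loss. Two hypotheses differ by at most $w_1$ at every point, so we may take $B=w_1$, and $\LL\le\min\{L,w_1\}$.

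Consider $m\le n$ points whose envelope values are at most $w$. Up to an additive constant, each map $a\mapsto\min\{c(a;z_i),F_i\}$ is the difference of two non-decreasing $1$-Lipschitz functions with oscillation at most $w$. Composing the coordinates with such functions does not increase $\fat_\gamma$, and makes it zero for $\gamma>w$. By Lemma \ref{lem:rv}, these points contribute at most $C\sqrt{m/n}\,J(w)$ to the left side of Definition \ref{def:psi}.

Let $s=\max\{L,D\}$ and $r=\frac1n\sum_iF_i$. The points with $F_i\le s$ contribute at most $CJ(s)$. For $k\ge1$, let $n_k$ be the number of points with $F_i\in(2^{k-1}s,2^ks]$. Then $\sum_kn_k2^ks\le2nr$, and
\[
\sum_{k\ge1}\sqrt{\frac{n_k}n}\,J(2^ks)\le\sqrt{2r}\,\Big(\sum_{k\ge1}\frac{J(2^ks)^2}{2^ks}\Big)^{1/2}.
\]
Comparing the sum with an integral and applying Hardy's inequality,
\[
\sum_{k\ge1}\frac{J(2^ks)^2}{2^ks}\le\frac{2J(s)^2}s+4\int_s^\infty\frac{(J(w)-J(s))^2}{w^2}\,dw\le\frac{2J(s)^2}s+16\int_s^1\phi\le\frac{16A(s)^2}s .
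\]
So $\psi(r)=CA(s)(1+\sqrt{r/s})$ is an envelope surrogate. It satisfies $\psi(\LL)\lesssim A(s)$ and $r^*\lesssim A(s)+A(s)^2/s\lesssim A(s)+D$. Moreover $A(s)\le A(L)+\sqrt2D$.

Since $\phi\ge1/n$ on $(0,w_1]$, we also have $B/n\le D$ and $\sqrt{B\LL/n}\le A(L)$. Theorem \ref{thm:main}(a) now gives the bound $C\Phi_n(L)$ from $2n$ samples. Using two samples of size $\lfloor n/2\rfloor$ instead changes it by a factor of at most $3$.

\paragraph{Part II: lower bounds from boxes.} Let $\mathfrak M$ denote the left side in the theorem. Take $k\le n$ widths $b_i\le w_i$ with sum $W$. Consider the class on $\{0,1,\dots,k\}$ of all $h$ with $h(0)=0$ and $h(i)\in\{0,b_i\}$. It obeys the profile.

Give each point $i\ge1$ mass $q\in[1/n,1/k]$, and put the remaining mass on $x=0$, $y=0$. Choose $h^*$ uniformly from the class. At $i\ge1$, let $y\in\{0,b_i\}$ equal $h^*(i)$ with probability $(1+\beta)/2$. Then $\LL\le qW(1-\beta)/2$. We may assume that the prediction $a$ at $i$ lies in $[0,b_i]$, where its excess cost is $\beta|a-h^*(i)|$. The two-point inequality in each coordinate gives
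\[
\E\,\EE(\hat f)\ge\tfrac12q\beta W(1-\tau),
\]
where $\tau$ bounds the total variation distance between sample laws that differ in one coordinate of $h^*$.

With $\beta=1$, $k=n$, $q=1/n$ and $b_i=w_i$, we have $\LL=0$ and $1-\tau=(1-1/n)^n\ge1/4$. Hence $\mathfrak M\ge D/8$.

With $\beta=1/(2\sqrt{nq})\le1/2$, the relative entropy is $nq\beta\log\frac{1+\beta}{1-\beta}\le3/4$, so $\tau\le2/3$ by Pinsker's inequality. Hence
\begin{equation}\label{eq:box}
\mathfrak M\ge\tfrac1{12}W\sqrt{q/n}\qquad\text{whenever }qW\le L .
\end{equation}
Use the widths $w_i>L$ with $i\le n$, if there are any. Then $W\ge n\int_L^1\phi$, and $q=L/W\le1/k$. If $q\ge1/n$, then \eqref{eq:box} gives $\mathfrak M\gtrsim\sqrt{LW/n}$. Otherwise $\sqrt{LW/n}\le W/n\le D$. In all cases, $\mathfrak M\gtrsim(L\int_L^1\phi)^{1/2}$.

Finally, \eqref{eq:box} with $k=q=1$ gives
\begin{equation}\label{eq:one}
\mathfrak M\gtrsim\min\{L,w_1\}/\sqrt n .
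\end{equation}

\paragraph{Part III: the lower bound $J(L)$.} We superpose one hidden parity at each scale. Let $b_i=\min\{w_i,L\}$ for $i\le n$, and $b_i=0$ for $i>n$. Then
\begin{equation}\label{eq:J}
\sqrt n\,J(L)=\sum_ib_i(\sqrt i-\sqrt{i-1})\le b_1+\sum_{j\ge1}2^{j/2}b_{2^j}.
\end{equation}
For $1\le j\le\log_2n$, set $k_j=2^{j-1}$, $\alpha_j=b_{2^j}-b_{2^{j+1}}$ and $\beta_j=\frac18\sqrt{k_j/n}$. Note that $\sum_j\beta_j\le1/2$. For $x,u\in\prod_j\{0,1\}^{k_j}$, define
\[
\chi_{u_j}(x)=(-1)^{\langle u_j,x_j\rangle},\qquad h_u(x)=\frac12\Big(b_1+\sum_j\alpha_j\chi_{u_j}(x)\Big)\in[0,b_1].
\]
Two hypotheses with the same $u_1,\dots,u_j$ differ everywhere by at most $b_{2^{j+1}}$. So for $\gamma\in(b_{2^{j+1}},b_{2^j}]$ we have $\fat_\gamma\le k_1+\dots+k_j<2^j\le d(\gamma)$, and for $\gamma>b_2$ we have $\fat_\gamma=0$. The class obeys the profile.

Under $\P_u$, let $x$ be uniform and $y=b_1(1+\sigma)/2$, where $\sigma=\pm1$ has conditional mean $\sum_j\beta_j\chi_{u_j}(x)$. Then $\LL\le b_1\le L$. We may assume $\hat f=b_1(1+g)/2$ with $|g|\le1$. The risk of such a predictor is $\frac{b_1}2(1-\sum_j\beta_j\E_x[g\chi_{u_j}])$. Products of characters have non-negative means, so the risk of $h_u$ is at most $\frac12(b_1-\sum_j\alpha_j\beta_j)$. Therefore
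\[
2\,\EE(\hat f)\ge\sum_j\alpha_j\beta_j-b_1\sum_j\beta_j\E_x[g\chi_{u_j}].
\]

Draw $u$ uniformly. Fix $j$ and condition on the other blocks of $u$. Let $\mathbb Q$ be the model in which the $j$-th term is deleted from the mean of $\sigma$. It does not depend on $u_j$, and $\chi^2(\P_u\|\mathbb Q)\le\frac43\beta_j^2$. By Bessel's inequality, every fixed $g$ has $\E_{u_j}(\E_x[g\chi_{u_j}])^2\le2^{-k_j}$. Changing measure to $\mathbb Q^n$ and applying Cauchy--Schwarz,
\[
\E\,\E_x[g\chi_{u_j}]\le\big(1+\tfrac43\beta_j^2\big)^{n/2}2^{-k_j/2}\le e^{-k_j/3}.
\]
We have $\sum_j\beta_je^{-k_j/3}\le C/\sqrt n$. Summation by parts gives $\sum_j2^{j/2}\alpha_j\ge(1-2^{-1/2})\sum_j2^{j/2}b_{2^j}$. With \eqref{eq:J}, these bounds yield $J(L)\lesssim\mathfrak M+b_1/\sqrt n$. By \eqref{eq:one}, $J(L)\lesssim\mathfrak M$. \qed

\subsection{Proof of Proposition \ref{prop:var}}

Let $x=(i,k)$ be uniform on $[d]\times[M]$. For $u\in[M]^d$ let $h_u(i,k)=\mathbf 1\{k=u_i\}$. This class has VC dimension $d$. Action $0$ costs $1/2$, and action $1$ costs $y\in\{0,1\}$. Put $\gamma=\frac1{16}\sqrt{dM\log M/n}\le\frac1{16}$. Under $\P_u$, let $y$ have mean $\frac12-\gamma$ where $h_u=1$, and mean $\frac12+\gamma$ elsewhere. Then $h^*=h_u$, and
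\[
\VV\le\P_u\big(\ell(h_u;z)-\tfrac12\big)^2=\frac1{4M},\qquad\EE(f)=\gamma\,\P_u\{f(x)\ne h_u(x)\}.
\]
Changing one coordinate $u_i$ changes the law of the sample by relative entropy at most $n\cdot\frac2{dM}\cdot9\gamma^2\le\frac18\log M$. Draw $u$ uniformly. By Fano's inequality, for each $i$ the estimator disagrees with $h_u$ somewhere on $\{i\}\times[M]$ with probability at least $1-\frac18-\frac{\log2}{\log M}\ge\frac38$. Hence $\E\,\EE(\hat f)\ge3\gamma/(8M)$, which is the claim. \qed

\end{document}
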